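\documentclass[a4paper,reqno]{amsart}
\usepackage[margin=3.2cm]{geometry}
\usepackage{amsmath,amssymb}
\usepackage{algorithm,algorithmic}

\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\varepsilon}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title[The mean dissipation restart without convexity]
{Optimal worst-case rates for the mean dissipation restart on nonconvex functions with uniformly continuous Hessian}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the piecewise conservative method of Scagliotti and Colli Franzone, a particle moves without friction and is stopped when the mean dissipation begins to decrease. The method has no parameters and was designed for strongly convex functions. We prove that, without any change, it is accelerated on nonconvex functions that are bounded below and have a uniformly continuous Hessian. If the Hessian is Lipschitz, the mean position since the last restart reaches an $\e$-stationary point in time $O(\e^{-7/4})$. For every concave modulus of continuity and small $\e$, our bound is the best dimension-free bound attainable by scalar friction and velocity resets, even if these are chosen with full knowledge of the objective. A Symplectic Euler version, which uses function values and needs only a bound $L$ on the Hessian, is optimal among deterministic first-order methods on all these classes at once. If the Hessian is $\rho$-Lipschitz and the Polyak--\L ojasiewicz inequality holds with constant $\mu$, the same algorithm reduces the optimality gap from $\Delta$ to $\delta$ in
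$O\big(\sqrt{L/\mu}\,[(\rho^2\Delta/\mu^3)^{1/8}+\log(2L\Delta/(\mu\delta))]\big)$
steps, and we show that the exponent $1/8$ cannot be lowered.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Momentum methods with adaptive restart are often applied to problems that are not convex. We consider
\[
\min_{x\in\R^n} f(x),
\]
where $f\in C^2(\R^n)$ is bounded below. We write $f^*=\inf f$ and $\Delta=f(x_0)-f^*$, where $x_0$ is the starting point. Without convexity, the standard goal is an \emph{$\e$-stationary point}, that is, a point where $|\nabla f|\le\e$. If $\|\nabla^2f\|\le L$, gradient descent finds one in $O(L\Delta\e^{-2})$ steps. If the Hessian is also Lipschitz, momentum lowers the exponent to $7/4$. This was shown up to logarithmic factors in \cite{CDHS17,JNJ}, and the logarithms were removed in \cite{LL}. Marumo and Takeda then dispensed with the knowledge of the problem constants \cite{MT1} and covered H\"older Hessians \cite{MT2}. These algorithms rely on tests devised for the purpose, which use either the Lipschitz constant of the Hessian or a running estimate of its variation.

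The continuous-time model of momentum is
\begin{equation}\label{eq:damped}
\ddot x+\beta(t)\dot x+\nabla f(x)=0,\qquad \beta\ge0 ,
\end{equation}
and the appropriate friction depends on the class of objectives. It is $3/t$ for convex functions \cite{SBC} and a constant of order $\sqrt\mu$ for $\mu$-strongly convex ones. Other choices give the rate $\e^{-7/4}$ for nonconvex functions with Lipschitz Hessian \cite{OMT,US}.

One way to avoid this choice is to take $\beta=0$ and to remove energy only by resetting the velocity \cite{TPL}. Scagliotti and Colli Franzone \cite{SCF} proposed to do so when the \emph{mean dissipation} $E_K(t)/t$ stops increasing, where $E_K$ is the kinetic energy and $t$ is the time since the previous restart. For strongly convex functions they proved linear convergence, at a rate that is not accelerated. They also observed that their restart time is finite even without convexity. Accelerated rates for frictionless dynamics on convex functions were later obtained with random or prescribed restart times \cite{FW,WSF}.

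The question behind \cite{SCF} is whether a rule with no parameters can do as well as a well-chosen friction. We show that it can, for the search of stationary points of functions with uniformly continuous Hessian. The reason is the following alternative for each interval between two restarts. If the interval is long and the objective decreases slowly, then the mean position is almost stationary. If it is short, then either the objective decreases substantially, or $f$ is almost quadratic along the motion and the restart condition forces the gradient to contract. The first statement depends on the monotonicity of $E_K(t)/t$, and it is false for the more familiar restart at a maximum of $E_K$.

In Section~\ref{sec:cont} we study the continuous-time method of \cite{SCF} as it stands. Suppose that the Hessian has a concave modulus of continuity $\omega$, and let $\lambda$ solve $\lambda=\omega(\e/\lambda)$. For small $\e$, the mean position since the last restart reaches an $\e$-stationary point in time
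\begin{equation}\label{eq:rate}
O\big(\sqrt\lambda\,\Delta\,\e^{-2}\big).
\end{equation}
For a $\rho$-Lipschitz Hessian this is $O(\rho^{1/4}\Delta\e^{-7/4})$. The idea of evaluating the gradient at a mean position comes from \cite{LL,MT1,MT2,OMT}, and we show that it cannot be avoided here.

In Section~\ref{sec:loj} we assume that the Hessian is Lipschitz and bounded above, and that $f$ satisfies a \L ojasiewicz inequality. Under the Polyak--\L ojasiewicz inequality with only a Lipschitz gradient, acceleration is impossible \cite{YFL}. It is known to occur near the minimizers \cite{KW,FY}, or under an additional aiming condition \cite{H}. We obtain a global bound, made of an accelerated linear rate and an explicit initial delay. For larger \L ojasiewicz exponents we improve the classical rates of \cite{AB,BBJ}.

In Section~\ref{sec:discr} we discretize by the Symplectic Euler scheme with step $1/\sqrt L$, and we measure the mean dissipation through function values. All the bounds persist, with time converted into steps by the factor $\sqrt L$. The closest earlier algorithm is that of \cite{MT2}, which uses the same iteration with different restart tests and has the advantage of not requiring $L$. For H\"older Hessians our rate equals the one proved there. Ours holds for every modulus, and it comes together with the rates of Section~\ref{sec:loj}.

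In Section~\ref{sec:lower} we prove matching lower bounds, in sufficiently high dimension. No solution of \eqref{eq:damped}, with or without restarts, improves on \eqref{eq:rate}, and no deterministic first-order method improves on its discrete counterpart. The same is true of the initial delay in the Polyak--\L ojasiewicz case. The construction builds on the chains of \cite{CDHS1,CDHS2} and on the idea of replacing coordinates by blocks, which Zhou \cite{Z} used to prove the oracle lower bound $\e^{-7/4}$ for Lipschitz Hessians. Our version covers damped dynamics and general moduli, and it satisfies a \L ojasiewicz inequality.

Throughout, $C$ and $c$ are positive universal constants, which may change from line to line. We write $\log^+s=\log\max\{s,1\}$, and $A[v]=v\cdot Av$ for a symmetric matrix $A$.

\section{The mean dissipation criterion without convexity}\label{sec:cont}

Let $f\in C^2(\R^n)$ be bounded below, and let $\nabla f(x_0)\ne0$. The solution of
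\begin{equation}\label{eq:cauchy}
\ddot x+\nabla f(x)=0,\qquad x(0)=x_0,\qquad \dot x(0)=0
\end{equation}
satisfies $E_K(t):=\frac12|\dot x(t)|^2=f(x_0)-f(x(t))\le\Delta$, so it exists for all times. The restart time of \cite{SCF} is
\[
T=\inf\{t>0:\ t\dot E_K(t)-E_K(t)<0\}.
\]
We call the motion on $[0,T]$ a \emph{run}. The method begins a new run from rest at $x(T)$, and so on.

\begin{lemma}\label{lem:basic}
We have $0<T<\infty$ and $\nabla f(x(T))\neq0$. The function $E_K(t)/t$ is nondecreasing on $(0,T]$, and
\begin{equation}\label{eq:second}
|\nabla f(x(T))|^2\le\nabla^2f(x(T))[\dot x(T)].
\end{equation}
The restart instants of the method tend to infinity.
\end{lemma}

These facts are essentially contained in \cite{SCF}. A proof under the present assumptions is given in Appendix~\ref{app:basic}.

Let $\tilde x$ be the curve produced by the method, and let $0=t_0<t_1<\dots$ be the restart instants. The function $f(\tilde x(t))$ is nonincreasing. We set
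\[
x_k=\tilde x(t_k),\qquad T_k=t_{k+1}-t_k,\qquad D_k=f(x_k)-f(x_{k+1}),\qquad \gamma_k=|\nabla f(x_k)|.
\]
The \emph{mean position} is defined by $\bar x(t_k)=x_k$ and
\[
\bar x(t)=\frac1{t-t_k}\int_{t_k}^t\tilde x(s)\,ds\qquad\text{for }t_k<t<t_{k+1}.
\]
It is only an output and has no effect on the motion.

We need to control the Hessian at a single scale.

\begin{definition}
Given $\e,\lambda>0$, we say that $f$ is \emph{$(\e,\lambda)$-regular} if
\[
\|\nabla^2f(x)-\nabla^2f(y)\|\le\lambda\qquad\text{whenever }|x-y|\le\e/\lambda .
\]
\end{definition}

By a \emph{modulus} we mean a continuous, nondecreasing, concave function $\omega:[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$. Let $\lambda_\omega(\e)$ be the unique solution of $\lambda=\omega(\e/\lambda)$. If $\|\nabla^2f(x)-\nabla^2f(y)\|\le\omega(|x-y|)$ for all $x,y$, then $f$ is $(\e,\lambda)$-regular for every $\lambda\ge\lambda_\omega(\e)$. Every uniformly continuous Hessian on $\R^n$ has such a modulus.

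\begin{theorem}\label{thm:cont}
Let $f\in C^2(\R^n)$ be bounded below and $(\e,\lambda)$-regular. Then $|\nabla f(\bar x(t))|\le\e$ for some
\begin{equation}\label{eq:main}
t\le\frac C{\sqrt\lambda}\left(1+\frac{\lambda\Delta}{\e^2}+\log^+\frac{|\nabla f(x_0)|}\e\right).
\end{equation}
\end{theorem}

\begin{remark}\label{rem:holder}
By concavity, $\lambda_\omega(\e)/\sqrt\e$ stays away from zero as $\e\to0$. So for $\lambda=\lambda_\omega(\e)$ and small $\e$ the middle term dominates, which gives \eqref{eq:rate}. For $\omega(r)=\rho r^\nu$ with $0<\nu\le1$, the resulting bound is
\[
C\,\Delta\,\rho^{\frac1{2+2\nu}}\,\e^{-\frac{4+3\nu}{2+2\nu}}.
\]
The curve $\tilde x$ depends on neither $\e$ nor $\omega$, so it satisfies all the applicable bounds simultaneously.
\end{remark}

The theorem follows from a more precise estimate, which we also use in Section~\ref{sec:loj}. Fix $\sigma=1/30000$ and set
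\begin{equation}\label{eq:u}
u_k=\max\Big\{1,\frac{\lambda D_k}{\sigma\e^2}\Big\},\qquad \Phi(\gamma)=\log^+\frac\gamma\e .
\end{equation}
We say that the $k$-th run is \emph{stalled} if $\gamma_k\le\e$ or $\sqrt\lambda\,T_k>u_k$.

\begin{proposition}\label{prop:master}
Let $f\in C^2(\R^n)$ be bounded below and $(\e,\lambda)$-regular.
\begin{itemize}
\item[(i)] If the $k$-th run is stalled, then for some $t\in[t_k,t_k+\lambda^{-1/2}]$ the point $\bar x=\bar x(t)$ satisfies
\begin{equation}\label{eq:certificate}
|\nabla f(\bar x)|\le\e,\qquad |f(\bar x)-f(x_k)|\le\e^2/\lambda .
\end{equation}
\item[(ii)] If none of the runs $p,\dots,q-1$ is stalled, then both $q-p$ and $\sqrt\lambda\,(t_q-t_p)$ are at most
\begin{equation}\label{eq:master}
C\Big(1+\frac{\lambda}{\e^2}\big(f(x_p)-f(x_q)\big)\Big)+20\big(\Phi(\gamma_p)-\Phi(\gamma_q)\big).
\end{equation}
\end{itemize}
\end{proposition}

The proof requires two lemmas. The first starts from a classical fact: the velocity of a harmonic oscillator is again a harmonic oscillator, and so it has its own conserved energy. We apply this only in the directions of positive curvature. In the other directions \eqref{eq:second} has a favourable sign, and no estimate is needed.

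\begin{lemma}\label{lem:grad}
Consider a run of duration $T$, and let $g$ and $g^+$ be the gradients at its first and last points. Suppose that $|\dot x|\le V$ and $\|\nabla^2f-A\|\le w$ along the run, where $A$ is a symmetric matrix. Let $P$ be the orthogonal projection onto the sum of the eigenspaces of $A$ with positive eigenvalue, and let $R=wVT+\sqrt w\,V$. Then
\begin{equation}\label{eq:contract}
|g^+|\le|Pg|+R,\qquad |Pg^+|\le\sqrt{2/3}\,\big(|Pg|+R\big).
\end{equation}
\end{lemma}

\begin{proof}
Let $Q(t)=|P\nabla f(x(t))|^2+A[P\dot x(t)]$. Both terms are nonnegative. Since $P$ commutes with $A$,
\[
\dot Q=2\,P\nabla f(x)\cdot(\nabla^2f(x)-A)\dot x\le2wV\sqrt Q .
\]
Hence $\sqrt{Q(T)}\le|Pg|+wVT$. By \eqref{eq:second},
\[
|g^+|^2\le A[P\dot x(T)]+wV^2=Q(T)-|Pg^+|^2+wV^2 .
\]
Therefore $|g^+|^2+|Pg^+|^2\le(|Pg|+R)^2$, which implies \eqref{eq:contract}.
\end{proof}

The proof gives the constant $\sqrt{1/2}$. We keep $\sqrt{2/3}$ because it remains valid in discrete time.

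For the second lemma we recall the error of the trapezoidal rule. If $\|\nabla^2f-A\|\le1$ on the segment $[x,y]$ for some matrix $A$, then
\begin{equation}\label{eq:trap}
\Big|f(y)-f(x)-\tfrac12\big(\nabla f(x)+\nabla f(y)\big)\cdot(y-x)\Big|\le\tfrac14|y-x|^2 .
\end{equation}
Indeed, the expression inside the absolute value is $\int_0^1(\frac12-s)(\nabla^2f(x+s(y-x))-A)[y-x]\,ds$.

\begin{lemma}\label{lem:mean}
Let $f$ be $(1,1)$-regular and let $0<t\le1$. Suppose that the solution of \eqref{eq:cauchy} satisfies $|\dot x|\le V\le1$ on $[0,t]$, and let $\bar x=\frac1t\int_0^tx(s)\,ds$. Then
\[
|\nabla f(\bar x)|\le V/t+Vt,\qquad |f(\bar x)-f(x_0)|\le2V^2 .
\]
\end{lemma}

\begin{proof}
The motion and its mean lie in the unit ball around $x_0$, where $\|\nabla^2f-A\|\le1$ for $A=\nabla^2f(x_0)$. Moreover $|x(s)-\bar x|\le Vt$. Thus
\[
|\nabla f(x(s))-\nabla f(\bar x)-A(x(s)-\bar x)|\le Vt .
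\]
When we average over $s$ the linear term disappears, and the mean of $\nabla f(x(s))$ is $-\dot x(t)/t$. This proves the first inequality.

Integration by parts gives
\[
\Big|\frac1t\int_0^t\nabla f(x)\cdot(x-\bar x)\,ds\Big|
=\frac1t\Big|\int_0^t|\dot x|^2ds-\dot x(t)\cdot(x(t)-\bar x)\Big|\le2V^2 .
\]
We apply \eqref{eq:trap} to $\bar x$ and $x(s)$, and we average again. It follows that the mean of $f(x(s))$ differs from $f(\bar x)$ by at most $\frac54V^2$. It differs from $f(x_0)$ by at most $\frac12V^2$, and the second inequality follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:master}]
The curve $s\mapsto(\lambda/\e)\tilde x(s/\sqrt\lambda)$ is the one produced by the method for the function $y\mapsto\lambda\e^{-2}f(\e y/\lambda)$. So we may assume $\e=\lambda=1$. By subdividing segments we then have
\begin{equation}\label{eq:ceil}
\|\nabla^2f(x)-\nabla^2f(y)\|\le\lceil|x-y|\rceil\qquad\text{for all }x,y.
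\end{equation}

We first prove (i). If $\gamma_k\le1$, take $t=t_k$. Otherwise $T_k>1$ and $D_k/T_k<\sigma$. The mean dissipation is nondecreasing, so the kinetic energy is less than $\sigma$ during the first unit of time. Lemma~\ref{lem:mean}, with $t=1$ and $V=1/50$, gives \eqref{eq:certificate}.

We now prove (ii). For $p\le k<q$ we have $\gamma_k>1$ and $T_k\le u_k$. Since $D_k\le\sigma u_k$, the $k$-th run has the following property:
\begin{equation}\label{eq:local}
\text{its speed is at most }V_k:=\sqrt{u_k}/50,\text{ and it stays within }2T_kV_k\text{ of }x_k .
\end{equation}
By \eqref{eq:ceil}, Lemma~\ref{lem:grad} applies with $A=\nabla^2f(x_k)$ and $w=2u_k^{3/2}$. Then $R\le u_k^3$, so $\gamma_{k+1}\le(1+u_k^3)\gamma_k$ and
\begin{equation}\label{eq:up}
\Phi(\gamma_{k+1})\le\Phi(\gamma_k)+3u_k .
\end{equation}

Call a run \emph{small} if $u_k=1$. Suppose that the runs $k$ and $k+1$ are small and that $k+2<q$. Both lie in the unit ball around $x_k$. We apply Lemma~\ref{lem:grad} to both with the \emph{same} matrix $A=\nabla^2f(x_k)$ and with $w=1$, so that $R\le1/25$. We use the second inequality of \eqref{eq:contract} for the run $k$, and the first one for the run $k+1$. Since $\gamma_k>1$,
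\[
\gamma_{k+2}\le|P\nabla f(x_{k+1})|+\tfrac1{25}\le\sqrt{2/3}\,\big(\gamma_k+\tfrac1{25}\big)+\tfrac1{25}\le\tfrac9{10}\gamma_k .
\]
As $\gamma_{k+2}>1$, this yields
\begin{equation}\label{eq:down}
\Phi(\gamma_{k+2})\le\Phi(\gamma_k)-\tfrac1{10}.
\end{equation}

Among the runs $p,\dots,q-2$, split each maximal string of small runs into consecutive pairs, with at most one run left over. Let $m$ be the number of pairs. Let $U$ be the sum of $u_k$ over the unpaired runs among $p,\dots,q-1$. The runs that are not small contribute at most $S:=(f(x_p)-f(x_q))/\sigma$ to $U$, and there are at most $S$ of them. So there are at most $S+2$ unpaired small runs, and $U\le2S+2$. Adding \eqref{eq:up} over the unpaired runs and \eqref{eq:down} over the pairs, we get
\[
m/10\le\Phi(\gamma_p)-\Phi(\gamma_q)+3U.
\]
Hence
\[
\sum_{k=p}^{q-1}u_k=2m+U\le122(1+S)+20\big(\Phi(\gamma_p)-\Phi(\gamma_q)\big).
\]
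Since $u_k\ge\max\{1,T_k\}$, this proves (ii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cont}]
By Proposition~\ref{prop:master}(ii) with $p=0$, some run is stalled. If $q$ is the index of the first one, then $t_q$ satisfies the bound \eqref{eq:main}. We conclude by part (i).
\end{proof}

The next two examples show that the theorem needs both the particular restart criterion and the mean position.

\begin{example}\label{ex:kinetic}
Theorem~\ref{thm:cont} fails for the restart at a local maximum of $E_K$. For $z\in\R$ let $p(z)=(\cos z,\sin z)$ and $a(z)=e^{-2z}p'(z)-(1-e^{-2z})p(z)$. On $\R^2\times\R$ consider
\[
f(y,z)=e^{-2z}-a(z)\cdot(y-p(z)).
\]
We multiply $f$ by a cut-off equal to $1$ near the half-cylinder $\{|y|\le1,\ z\ge0\}$, so that $f$ and each of its derivatives are bounded. A direct computation shows that $z(t)=\log\cosh t$, $y(t)=p(z(t))$ solves \eqref{eq:cauchy}. Its kinetic energy $\tanh^2t$ is strictly increasing, so no restart occurs. The convex hull of the trajectory lies in the half-cylinder, where $|\nabla f|^2\ge|a|^2\ge\frac12$.
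\end{example}

\begin{example}\label{ex:mean}
Theorem~\ref{thm:cont} fails if $\bar x$ is replaced by $\tilde x$. By the expansion of the Fej\'er kernel,
\[
k(t):=\cos\frac tm\,\Big(\frac{\sin t}{m\sin(t/m)}\Big)^2=\sum_{j=1}^ma_j\cos(2\nu_jt),\qquad \nu_j=\frac{2j-1}{2m},
\]
with $a_j\ge0$ and $\sum_j a_j=1$. Let $f(x)=\sum_j(\frac12\nu_j^2x_j^2+2\sqrt{a_j}\,x_j)$, and start from the origin. Along \eqref{eq:cauchy} we have $\ddot E_K=4k$ and $|\nabla f|^2=2(1+k)$. So up to time $\pi m/2$ there is no restart and $|\nabla f(\tilde x)|>1$.

On the other hand, $k(t)\le\min\{1,\pi^2/(4t^2)\}$ on $(0,\pi m]$. Hence $\dot E_K\le4\pi$ there, and $\Delta=E_K(\pi m)\le4\pi^2m$. With $\e=1$ and $\lambda=1/m$, the right-hand side of \eqref{eq:main} is only $O(\sqrt m)$.
\end{example}

\section{Functions satisfying a \L ojasiewicz inequality}\label{sec:loj}

In this section we assume that, for some $\eta>0$ and $\theta\in[\frac12,1)$,
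\begin{equation}\label{eq:loj}
|\nabla f(x)|\ge\eta\,(f(x)-f^*)^\theta\qquad\text{whenever }f(x)-f^*\le2\Delta .
\end{equation}
The case $\theta=\frac12$, $\eta=\sqrt{2\mu}$ is the Polyak--\L ojasiewicz inequality with constant $\mu$. Condition \eqref{eq:loj} rules out stalled runs at the appropriate scale, and so we obtain estimates for the trajectory itself.

\begin{theorem}\label{thm:loj}
Let $f\in C^2(\R^n)$ be bounded below and satisfy \eqref{eq:loj}. Assume that $\nabla^2f$ is $\rho$-Lipschitz and that $\nabla^2f\le L\,\mathrm{Id}$. For $0<\delta<\Delta$, let $t(\delta)$ be the first restart instant at which $f(\tilde x)-f^*\le\delta$. If $\theta=\frac12$ and $\eta=\sqrt{2\mu}$, then
\begin{equation}\label{eq:PL}
t(\delta)\le\frac C{\sqrt\mu}\left[\Big(\frac{\rho^2\Delta}{\mu^3}\Big)^{1/8}+\log\frac{2L\Delta}{\mu\delta}\right].
\end{equation}
If $\theta>\frac12$, there is a constant $C'$ depending only on $\theta,\eta,\rho,L,\Delta$ such that
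\begin{equation}\label{eq:sub}
t(\delta)\le
\begin{cases}
C'\,\delta^{\frac12-\theta}\log(2\Delta/\delta)&\text{if }\theta\le\frac23,\\[2pt]
C'\,\delta^{1-\frac74\theta}&\text{if }\theta>\frac23 .
\end{cases}
\end{equation}
\end{theorem}

\begin{proof}
Let $J=\lceil\log_2(\Delta/\delta)\rceil$ and
\[
E_j=2^{-j}\Delta,\qquad \e_j=\eta(E_j/8)^\theta,\qquad \lambda_j=\max\{4\e_j^2/E_j,\sqrt{\rho\e_j}\}.
\]
The function $f$ is $(\e_j,\lambda_j)$-regular. Let $\Phi_j$ be the corresponding function in \eqref{eq:u}.

Consider a run with $E_j/2<f(x_k)-f^*\le E_j$. It is not stalled for $(\e_j,\lambda_j)$. Otherwise \eqref{eq:certificate} would give a point with $|\nabla f|\le\e_j$ and $E_j/4<f-f^*\le5E_j/4$, against \eqref{eq:loj}. By Proposition~\ref{prop:master}(ii) there are finitely many such runs. So the first index $p_j$ with $f(x_{p_j})-f^*\le E_j$ exists for every $j$. Since $\lambda_jE_j/\e_j^2\ge4$, estimate \eqref{eq:master} gives
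\begin{equation}\label{eq:phase}
t_{p_{j+1}}-t_{p_j}\le C\frac{\sqrt{E_j}}{\e_j}+C\frac{\rho^{1/4}E_j}{\e_j^{7/4}}
+\frac{20}{\sqrt{\lambda_j}}\big(\Phi_j(\gamma_{p_j})-\Phi_j(\gamma_{p_{j+1}})\big).
\end{equation}
We have $t(\delta)\le t_{p_J}$, so it remains to sum over $0\le j<J$. The upper bound on the Hessian implies $|\nabla f|^2\le2L(f-f^*)$, and therefore
\begin{equation}\label{eq:Phibound}
\Phi_j(\gamma_{p_j})\le\log^+\big(\sqrt{2LE_j}/\e_j\big).
\end{equation}

Let $\theta=\frac12$. Then $\mu\le L$, $\e_j^2=\mu E_j/4$ and $\lambda_j=\max\{\mu,\sqrt{\rho\e_j}\}$. The right-hand side of \eqref{eq:Phibound} equals $\ell:=\frac12\log(8L/\mu)$. The first two terms of \eqref{eq:phase} add up to at most $C\mu^{-1/2}J+C\rho^{1/4}\mu^{-7/8}\Delta^{1/8}$.

For the third term we distinguish two ranges. As long as $\lambda_j>\mu$, the numbers $\lambda_j^{-1/2}$ grow geometrically with ratio $2^{1/8}$, so these indices contribute at most $C\mu^{-1/2}\ell$. For the remaining indices $\lambda_j=\mu$ and $\Phi_{j+1}\le\Phi_j+1$. Their sum telescopes and is at most $20\mu^{-1/2}(\ell+J)$. This proves \eqref{eq:PL}.

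Let $\theta>\frac12$. We use $\lambda_j^{-1/2}\le\sqrt{E_j}/\e_j$ and \eqref{eq:Phibound}. The right-hand side of \eqref{eq:phase} is then at most $C'\big(JE_j^{1/2-\theta}+E_j^{1-7\theta/4}\big)$. We have $E_j>\delta$ for $j<J$, and $1-\frac74\theta\ge\frac12-\theta$ exactly when $\theta\le\frac23$. Summation gives \eqref{eq:sub}.
\end{proof}

\begin{remark}
For $\theta>\frac12$, the classical estimate for gradient flow and for constant friction is of order $\delta^{1-2\theta}$ (see \cite{BBJ}). Both exponents in \eqref{eq:sub} are better.

For strongly convex functions, the estimate of \cite{SCF} gives a time of order $(L/\mu)^2\mu^{-1/2}\log(2\Delta/\delta)$. When the Hessian is Lipschitz, \eqref{eq:PL} replaces the factor $(L/\mu)^2$ by an additive delay, and it does not require convexity.
\end{remark}

\section{The method in discrete time}\label{sec:discr}

We fix a step $h>0$ such that
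\begin{equation}\label{eq:step}
h^2\nabla^2f\le\mathrm{Id}\qquad\text{on }\R^n.
\end{equation}
As in \cite{SCF}, a run from $x$ is computed by the Symplectic Euler scheme:
\[
z_0=x,\qquad v_0=0,\qquad v_{i+1}=v_i-hg_i,\qquad z_{i+1}=z_i+hv_{i+1},
\]
where $g_i=\nabla f(z_i)$. In continuous time the kinetic energy equals the decrease of $f$, but in discrete time the two can drift apart over a long run. The algorithms of \cite{SCF} measure the mean dissipation by the kinetic energy. We use instead the decrease $d_i=f(z_0)-f(z_i)$. The run ends at $z_l$, where
\begin{equation}\label{eq:rule}
l=\min\Big\{i\ge1:\ \frac{d_{i+1}}{i+1}<\frac{d_i}i\Big\}.
\end{equation}
In words, we restart when the average decrease per step begins to fall. The \emph{test points} of the run are the means $\bar z_i=\frac1i(z_0+\dots+z_{i-1})$, where $i\le l$ is a power of two. In particular $\bar z_1=x$ is a test point. The procedure is summarized in Algorithm~\ref{alg}.

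\begin{algorithm}
\caption{Conservative method with mean dissipation of the objective}\label{alg}
\begin{algorithmic}[1]
\STATE $x\gets x_0$
\WHILE{$\nabla f(x)\ne0$}
\STATE $v\gets-h\nabla f(x)$,\quad $z\gets x$,\quad $z'\gets x+hv$,\quad $S\gets0$,\quad $i\gets0$
\REPEAT
\STATE $S\gets S+z$,\quad $z\gets z'$,\quad $i\gets i+1$
\STATE if $i$ is a power of two, evaluate $\nabla f$ at the test point $S/i$
\STATE $v\gets v-h\nabla f(z)$,\quad $z'\gets z+hv$
\UNTIL{$(f(x)-f(z'))/(i+1)<(f(x)-f(z))/i$}
\STATE $x\gets z$
\ENDWHILE
\end{algorithmic}
\end{algorithm}

A \emph{step} is one pass through the inner loop. On average it costs at most two gradients and two function values. By \eqref{eq:step} and \eqref{eq:rule},
\begin{equation}\label{eq:mono}
\tfrac12h^2|g_0|^2\le d_1\le\frac{d_2}2\le\dots\le\frac{d_l}l ,
\end{equation}
so $l$ is finite when $g_0\neq0$. We assign to the run the duration $T=lh$, and we define $x_k,t_k,T_k,D_k,\gamma_k,u_k$ and stalled runs as before. If the algorithm stops at a critical point, we regard that point as the test point of a last, stalled run.

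\begin{theorem}\label{thm:discr}
Let $f\in C^2(\R^n)$ be bounded below and satisfy \eqref{eq:step}.
\begin{itemize}
\item[(a)] If $f$ is $(\e,\lambda)$-regular, then Algorithm~\ref{alg} produces an $\e$-stationary test point within
\[
1+\frac C{h\sqrt\lambda}\left(1+\frac{\lambda\Delta}{\e^2}+\log^+\frac1{h\sqrt\lambda}\right)
\]
steps.
\item[(b)] Under the assumptions of Theorem~\ref{thm:loj}, the number of steps needed to reach $f(x_k)-f^*\le\delta$ is at most $1/h$ times the right-hand side of \eqref{eq:PL} or \eqref{eq:sub}, respectively.
\end{itemize}
\end{theorem}

We prepare the proof with two lemmas. The first replaces the conservation of energy. It rests on the known fact that a modified energy of the scheme changes by the error of the trapezoidal rule (compare \cite{MT2,O}).

\begin{lemma}\label{lem:speed}
Let $f$ be $(1,1)$-regular and satisfy \eqref{eq:step}. Let $1\le p\le l$ and $V=\sqrt{12d_p}$, and assume $ph^2\le\frac12$ and $hV\le1$. Then $|v_i|\le V$ for $i\le p$. If $p=l$, then also $|v_{l+1}|\le V$.
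\end{lemma}

\begin{proof}
Let $H_i=f(z_i)+\frac12v_i\cdot v_{i+1}$, so that $H_0=f(z_0)$. If $|v_j|\le V$, then $|z_j-z_{j-1}|\le1$, and \eqref{eq:trap} gives
\[
H_j-H_{j-1}=f(z_j)-f(z_{j-1})-\tfrac h2(g_{j-1}+g_j)\cdot v_j\le\tfrac14h^2V^2 .
\]
By \eqref{eq:step} and $hg_i=v_i-v_{i+1}$,
\[
f(z_{i+1})\le f(z_i)+hg_i\cdot v_{i+1}+\tfrac12|v_{i+1}|^2=2H_i-f(z_i)-\tfrac12|v_{i+1}|^2 .
\]
This can be written as $|v_{i+1}|^2\le2(d_i+d_{i+1})+4(H_i-H_0)$. If $i<p$ we have $d_i+d_{i+1}\le2d_p$ by \eqref{eq:mono}. If $i=p=l$ we have $d_i+d_{i+1}\le3d_p$ by \eqref{eq:rule}. In both cases, the bounds $|v_1|,\dots,|v_i|\le V$ imply $|v_{i+1}|^2\le6d_p+ph^2V^2\le V^2$. The claim follows by induction.
\end{proof}

\begin{lemma}\label{lem:dgrad}
Let $A$ be a symmetric matrix with $h^2A\le\mathrm{Id}$. Suppose that $|v_i|\le V$ for $i\le l+1$, and that $\|\nabla^2f-A\|\le w$ on the polygonal line through $z_0,\dots,z_{l+1}$. Then \eqref{eq:contract} holds for $g=g_0$ and $g^+=g_l$, with $P$ and $R$ as in Lemma~\ref{lem:grad}.
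\end{lemma}

\begin{proof}
For $a,b$ in the range of $P$, let
\[
Q(a,b)=|a|^2-h\,a\cdot Ab+A[b]=|a|^2-\tfrac{h^2}4A[a]+A\big[b-\tfrac h2a\big].
\]
The second expression shows that $\sqrt Q$ is a norm, and the first that $Q(a,0)=|a|^2$. If $b'=b-ha$ and $a'=a+hAb'$, then
\[
Q(a',b')=a'\cdot a+A[b']=|a|^2+b\cdot Ab'=Q(a,b).
\]
Now $v_{i+1}=v_i-hg_i$ and $|g_{i+1}-g_i-hAv_{i+1}|\le hwV$. So $\sqrt{Q(Pg_i,Pv_i)}$ grows by at most $hwV$ at each step. With $a=Pg_l$ and $b=Pv_l$, we obtain
\begin{equation}\label{eq:Qbound}
\sqrt{Q(a,b)}\le|Pg_0|+wVT .
\end{equation}

By \eqref{eq:rule} and \eqref{eq:mono} we have $d_{l+1}+d_{l-1}<2d_l$. Taylor's formula at $z_l$ then gives
\[
0<\frac{f(z_{l+1})-2f(z_l)+f(z_{l-1})}{h^2}\le-|g_l|^2+\tfrac12\big(A[v_l]+A[v_{l+1}]\big)+wV^2 .
\]
Moreover,
\[
\tfrac12\big(A[v_l]+A[v_{l+1}]\big)\le\tfrac12\big(A[b]+A[b-ha]\big)
=Q(a,b)-|a|^2+\tfrac{h^2}2A[a]\le Q(a,b)-\tfrac12|a|^2 .
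\]
Together with \eqref{eq:Qbound}, this yields $|g_l|^2+\frac12|Pg_l|^2\le(|Pg_0|+R)^2$, and \eqref{eq:contract} follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:discr}]
We show that Proposition~\ref{prop:master} holds for the algorithm with two changes. In (i), $\bar x$ is a test point $\bar z_p$ with $p\le\max\{1,1/(h\sqrt\lambda)\}$. In (ii), $\Phi$ is replaced by
\begin{equation}\label{eq:cap}
\Phi(\gamma)=\min\Big\{\log^+\frac\gamma\e,\ \log^+\frac1{h\sqrt\lambda}\Big\}.
\end{equation}
The rescaling used before replaces $h$ by $h\sqrt\lambda$ and preserves \eqref{eq:step}. So we again assume $\e=\lambda=1$.

For (i), if $\gamma_k\le1$ we take $p=1$. Otherwise $T_k>1$, and \eqref{eq:mono} gives $h/2\le D_k/T_k<\sigma$. Let $p$ be the power of two with $\frac12<ph\le1$. Then $p\le l$ and $d_p<\sigma$. By Lemma~\ref{lem:speed}, $|v_i|\le V:=1/50$ for $i\le p$. We also have $0\le d_i\le V^2/2$ for $i\le p$, and
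\[
h\sum_{i=0}^{p-1}g_i=-v_p,\qquad
h\sum_{i=0}^{p-1}g_i\cdot(z_i-\bar z_p)=h\sum_{i=1}^{p-1}|v_i|^2-v_p\cdot(z_{p-1}-\bar z_p).
\]
These are the facts used in the proof of Lemma~\ref{lem:mean}, with sums in place of integrals and $t=ph$. That proof gives $|\nabla f(\bar z_p)|\le3V$ and $|f(\bar z_p)-f(x_k)|\le2V^2$, hence \eqref{eq:certificate}.

For (ii), it suffices to check \eqref{eq:up} and \eqref{eq:down} for runs that are not stalled. If $u_k>1/(2h)$, then $\Phi\le\log(2u_k)\le3u_k$, and \eqref{eq:up} holds.

If $u_k\le1/(2h)$, then $lh^2\le u_kh\le\frac12$ and $\sqrt{12D_k}\le\sqrt{u_k}/50\le1/h$. Lemma~\ref{lem:speed} with $p=l$ shows that \eqref{eq:local} holds for the polygonal line through $z_0,\dots,z_{l+1}$. We then obtain \eqref{eq:up} as before, with Lemma~\ref{lem:dgrad} in place of Lemma~\ref{lem:grad}.

Finally, a small run satisfies $h<h\gamma_k\le\sqrt{2\sigma}<\frac12$ by \eqref{eq:mono}. So it falls in the case $u_k\le1/(2h)$, and the earlier argument gives $\gamma_{k+2}\le\frac9{10}\gamma_k$ for two consecutive small runs. Since $\gamma_k<1/h$, the truncation in \eqref{eq:cap} is inactive, and \eqref{eq:down} follows.

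Statement (a) now follows as Theorem~\ref{thm:cont} did. Besides Proposition~\ref{prop:master}, the proof of Theorem~\ref{thm:loj} used only two properties of $\Phi$. These are $0\le\Phi(\gamma)\le\log^+(\gamma/\e)$, and $\Phi_{j+1}\le\Phi_j+1$ when $\lambda_{j+1}=\lambda_j$. Both hold for \eqref{eq:cap}, and (b) follows.
\end{proof}

\section{Lower bounds}\label{sec:lower}

We compare the method with two families of competitors, both starting at the origin.

A \emph{damped trajectory} is a continuous, piecewise $C^1$ curve with $x(0)=0$ and finitely many pieces in each bounded time interval. Each piece starts with zero velocity and solves \eqref{eq:damped} in its interior, for some function $\beta\ge0$. The friction and the restart instants are arbitrary, and they may depend on $f$.

A sequence of points is \emph{zero-respecting} if the support of each point is contained in the union of the supports of the gradients at the previous points. We use the following reduction \cite[Proposition~1 and its proof]{CDHS1}. Given a deterministic first-order algorithm, a smooth $f$ on $\R^n$ and an integer $k$, there is a matrix $U$ with $n$ orthonormal columns such that $U^T$ maps the first $k$ queries of the algorithm on $f(U^T\cdot)$ to a zero-respecting sequence for $f$. Properties (a) and (b) below are unchanged by this composition, so the bound in (d) extends to all deterministic first-order algorithms.

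\begin{theorem}\label{thm:lower}
There are universal constants $C_0,c_0>0$ with the following property. Let $\omega$ be a modulus, let $\e,L,\Delta>0$ and let $\lambda=\lambda_\omega(\e)$. Assume $\lambda\le L$ and $\lambda\Delta\ge C_0\e^2$. Then there are a dimension $n$, a function $f\in C^\infty(\R^n)$ and a linear subspace $\Pi\subset\{f>\Delta/2\}$ such that:
\begin{itemize}
\item[(a)] $\min f=0$, $f(0)=\Delta$, $\|\nabla^2f\|\le L$, and $\nabla^2f$ has modulus $\omega$;
\item[(b)] $|\nabla f|^2\ge4\e^2\min\{1,2f/\Delta\}$ everywhere, so that $|\nabla f|\ge2\e$ on $\Pi$;
\item[(c)] every damped trajectory stays in $\Pi$ up to time $c_0\sqrt\lambda\,\Delta\e^{-2}$;
\item[(d)] the first $\lfloor c_0\sqrt{L\lambda}\,\Delta\e^{-2}\rfloor$ points of every zero-respecting sequence lie in $\Pi$.
\end{itemize}
\end{theorem}

Since $\Pi$ is a subspace, taking means does not help the competitors.

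We first construct the function at unit scale. Fix a smooth nondecreasing $\varphi$ with $\varphi=0$ on $(-\infty,-1]$, $\varphi=1$ on $[1,\infty)$ and $\varphi'(0)>0$. Let $\psi(s)=\varphi(4s-3)$, so that $\psi=0$ on $(-\infty,\frac12]$ and $\psi=1$ on $[1,\infty)$. Fix also a smooth $\chi\ge0$ with
\[
\chi(2)=0,\qquad \chi'(0)=0,\qquad \chi'(s)=s-2\ \text{ for }|s|\ge1,\qquad \chi'(s)<0\ \text{ for }0<|s|<1 .
\]
Let $m\ge1$ be an integer and let $N\ge4$ be even. The variable is $y=(y^1,\dots,y^N)$, with blocks $y^j\in\R^{3m}$. Let $e_-$ and $e_+$ be the unit vectors of $\R^{3m}$ whose first $m$, respectively last $m$, entries equal $m^{-1/2}$. Set $a_j=e_-\cdot y^j$, $b_j=e_+\cdot y^j$ and $b_0=1$. With $K=36(1+\max\psi')$, we define
\[
q(z)=\frac{Km^2}2\sum_{i=1}^{3m-1}(z_{i+1}-z_i)^2,\qquad
F(y)=\sum_{j=1}^N\Big(q(y^j)+\chi(a_j)+1-\psi(b_{j-1})\varphi(a_j)\Big).
\]
Each summand is nonnegative, and $F$ vanishes when all the entries equal $2m^{-1/2}$. The gradient with respect to $y^j$ is
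\begin{equation}\label{eq:gradF}
\nabla_jF=\nabla q(y^j)+\xi_je_-+\zeta_je_+,
\end{equation}
where $\xi_j=\chi'(a_j)-\psi(b_{j-1})\varphi'(a_j)$, $\zeta_j=-\psi'(b_j)\varphi(a_{j+1})$ for $j<N$, and $\zeta_N=0$.

\begin{lemma}\label{lem:F}
There is a universal $c_1\in(0,1]$ such that $|\nabla F|^2\ge\min\{c_1^2,F/2\}$ everywhere.
\end{lemma}

This lemma is proved in Appendix~\ref{app:F}.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Apart from the quadratic terms $q(y^j)$, the function $F$ is a sum of functions of the disjoint pairs $(b_{j-1},a_j)$ of orthonormal coordinates. These functions have bounded second and third derivatives. Also $\|\nabla^2q\|\le4Km^2$. So there is a universal $B\ge1$ such that
\begin{equation}\label{eq:HessF}
\|\nabla^2F\|\le Bm^2,\qquad \|\nabla^2F(y)-\nabla^2F(y')\|\le B\min\{1,|y-y'|\}.
\end{equation}
Increasing $B$, we may also assume that $|\xi_j|+|\zeta_j|\le B$ whenever $|y^j|\le\frac12$, and that $|\xi_j|+|\zeta_j|\le B|y^j|$ whenever $b_{j-1}\le\frac12$.

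Let $\Pi=\{y:\ y^j=0\text{ for }j\ge N/2\}$ and $M=\chi(0)+1$. Then $F(0)=MN-\varphi(0)<MN$. On $\Pi$ the last $N/2$ summands equal $M$, so $F>F(0)/2$ there.

Consider a damped trajectory for $F$. Friction and restarts can only decrease $|\dot y^j|^2+2q(y^j)$. Hence, by \eqref{eq:gradF},
\begin{equation}\label{eq:blockspeed}
|\dot y^j(t)|\le\big(|\dot y^j(t)|^2+2q(y^j(t))\big)^{1/2}\le\int_0^t(|\xi_j|+|\zeta_j|)\,ds .
\end{equation}
Let $\tau_0=0$, and let $\tau_j\in(0,\infty]$ be the first time at which $|y^j|=\frac12$. For $j\ge2$ and $t\le\tau_{j-1}$, the integrand in \eqref{eq:blockspeed} is at most $B|y^j|$. By Gronwall's lemma, $y^j$ vanishes up to time $\tau_{j-1}$. For every $j\ge1$, the integrand is at most $B$ between $\tau_{j-1}$ and $\tau_j$. It follows that $\tau_j\ge\tau_{j-1}+B^{-1/2}$. So the trajectory stays in $\Pi$ up to time $\tau_{N/2-1}\ge N/(4\sqrt B)$.

Consider next a zero-respecting sequence. For $1\le j<N$ and $0\le i\le m$, let $W_{j,i}$ be the coordinate subspace on which the blocks after the $j$-th vanish and $y^j$ is supported on its first $m+i$ entries. In lexicographic order these subspaces form an increasing chain. On $W_{j,i}$ we have $b_j=0$, so $\zeta_j=0$ and the gradient vanishes on the later blocks. Since $\nabla^2q$ is tridiagonal, \eqref{eq:gradF} shows that $\nabla F$ maps each subspace into the next one. Thus the first $(m+1)(N/2-1)\ge mN/4$ points lie in $\Pi$.

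It remains to rescale. Let $\Lambda=\lambda/B$ and $m=\lfloor\sqrt{L/\lambda}\rfloor$. Let $N$ be the largest even integer not exceeding $c_1^2\Lambda\Delta/(4M\e^2)$. If $C_0$ is large enough, then $N\ge4$ and $N\ge c\lambda\Delta\e^{-2}$. We set
\[
f(x)=\Lambda r^2F(x/r),\qquad\text{where }\Lambda r^2F(0)=\Delta .
\]
Then $(c_1\Lambda r)^2\ge c_1^2\Lambda\Delta/(MN)\ge4\e^2$, and in particular $r\ge\e/\lambda$. By \eqref{eq:HessF} we have $\|\nabla^2f\|\le\lambda m^2\le L$ and
\[
\|\nabla^2f(x)-\nabla^2f(x')\|\le\lambda\min\{1,\lambda|x-x'|/\e\}\le\omega(|x-x'|).
\]
The last inequality holds because $\omega$ is concave and nondecreasing, with $\omega(\e/\lambda)=\lambda$. This proves (a).

Lemma~\ref{lem:F} gives $|\nabla f|^2\ge\min\{4\e^2,\Lambda f/2\}$, and $N\ge4$ implies $\Lambda\ge16\e^2/\Delta$. This proves (b). The rescaling multiplies times by $\Lambda^{-1/2}$, so damped trajectories stay in $\Pi$ up to time $N/(4\sqrt\lambda)$, which is (c). Finally $mN/4\ge c\sqrt{L\lambda}\,\Delta\e^{-2}$, which is (d).
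\end{proof}

\begin{remark}
Fix $\omega$, $L$ and $\Delta$. Consider all functions, in any dimension, with $\|\nabla^2f\|\le L$, Hessian modulus $\omega$ and initial gap at most $\Delta$. They satisfy $|\nabla f(x_0)|\le\sqrt{2L\Delta}$. So for small $\e$ Theorem~\ref{thm:cont} matches (c) up to a universal factor, and Theorem~\ref{thm:discr}(a) with $h=1/\sqrt L$ matches (d).
\end{remark}

\begin{remark}
Take $\omega(r)=\rho r$ and $\e=\eta\Delta^\theta$. Then (b) implies \eqref{eq:loj}. Under the assumptions of Theorem~\ref{thm:lower}, merely halving the gap takes time at least
\[
c\,\rho^{1/4}\eta^{-7/4}\Delta^{1-\frac74\theta},
\]
or $\sqrt L$ times as many queries.

For $\theta=\frac12$ this is the first term of \eqref{eq:PL}. The assumptions become $2\rho^2\mu\Delta\le L^4$ and $\rho^2\Delta\ge C\mu^3$, and both hold for small $\mu$. So, for fixed $L,\rho,\Delta$ and $\mu\to0$, the deterministic complexity of halving the gap is of order exactly $(L/\mu)^{7/8}$, and Algorithm~\ref{alg} attains it. The factor $\sqrt{L/\mu}$ in front of $\log(1/\delta)$ is necessary already for strongly convex quadratics \cite[Theorem~2.1.13]{N18}.

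For $\theta>\frac23$ the assumptions hold with $\Delta=2\delta$ and $\delta$ small. Passing from gap $2\delta$ to gap $\delta$ can therefore take a time of order $\delta^{1-7\theta/4}$, as in \eqref{eq:sub}. Here the function and the dimension depend on $\delta$.
\end{remark}

\section{Conclusions}

The mean dissipation criterion was introduced in \cite{SCF} to ensure that a frictionless motion is restarted in finite time. We have shown that it also selects the right time scale for nonconvex functions with uniformly continuous Hessian. In the worst case over all dimensions and for small $\e$, no choice of scalar friction and restarts finds $\e$-stationary points faster by more than a constant factor. The discrete version is optimal in the same sense among deterministic first-order methods. When the Hessian is Lipschitz, it also adapts to a \L ojasiewicz inequality without knowing its constants.

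The results have some limits. The lower bound in continuous time does not cover matrix-valued friction. The discrete results concern the test \eqref{eq:rule}, not the velocity-based tests of \cite{SCF}, and they require an upper bound on the Hessian. The points found may be close to saddle points. Finally, we have not tried to optimize the universal constants, which are large.

\appendix

\section{Proof of Lemma~\ref{lem:basic}}\label{app:basic}

\begin{proof}
Let $s(t)=t\dot E_K(t)-E_K(t)$. Then $s(0)=0$, $(E_K/t)'=s/t^2$ and
\[
\dot s=t\ddot E_K,\qquad \ddot E_K=|\nabla f(x)|^2-\nabla^2f(x)[\dot x].
\]
Since $\ddot E_K(0)>0$, we have $T>0$, and $E_K/t$ is positive and nondecreasing up to time $T$. Since $E_K\le\Delta$, the time $T$ is finite. We have $s\ge0$ on $[0,T]$ and $s(T)=0$. Hence $\dot s(T)\le0$, which is \eqref{eq:second}. Also $\dot E_K(T)=E_K(T)/T>0$, so $\nabla f(x(T))\ne0$.

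Suppose that the restart instants are bounded. The speed is at most $\sqrt{2\Delta}$, so the curve stays in a compact set, where $\|\nabla^2f\|\le H$ for some $H$. Take a run with $HT^2<\frac14$, and let $G>0$ be the maximum of $|\nabla f|$ along it. Its speed is at most $GT$, so the gradient varies by at most $HGT^2<G/4$. The left-hand side of \eqref{eq:second} then exceeds $9G^2/16$, while the right-hand side is less than $G^2/4$. This is a contradiction.
\end{proof}

\section{Proof of Lemma~\ref{lem:F}}\label{app:F}

\begin{proof}
We may assume $|\nabla F(y)|\le1$. Let $e=m^{-1/2}(1,\dots,1)\in\R^{3m}$. Then $|e|=\sqrt3$, $e\cdot e_\pm=1$, and $q$ is invariant under translations along $e$. Multiplying \eqref{eq:gradF} by $e$, we get
\begin{equation}\label{eq:B1}
|\xi_j+\zeta_j|\le\sqrt3\,|\nabla_jF| .
\end{equation}
Let $z=y^j-a_je$. Its first $m$ entries have zero mean, so every entry is bounded in absolute value by $\sum_i|z_{i+1}-z_i|$. The Cauchy--Schwarz inequality gives $K|z|^2\le18q(y^j)$. Multiplying \eqref{eq:gradF} by $z$ and using $e_-\cdot z=0$, we get $2q(y^j)\le(|\nabla_jF|+|\zeta_j|)|z|$. Therefore
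\begin{equation}\label{eq:B2}
|b_j-a_j|\le|z|\le\frac9K\big(|\nabla_jF|+|\zeta_j|\big)\le\frac14,\qquad
q(y^j)\le\frac18\big(|\nabla_jF|+|\zeta_j|\big)^2 .
\end{equation}

Suppose that $a_j<\frac32$ for some $j$, and take the first such $j$. Then $b_{j-1}\ge1$, by \eqref{eq:B2} or because $j=1$. Since $\zeta_j\le0$,
\[
-(\xi_j+\zeta_j)\ge\varphi'(a_j)-\chi'(a_j)\ge c_2:=\inf_{s\le3/2}\big(\varphi'(s)-\chi'(s)\big)>0 .
\]
By \eqref{eq:B1} we obtain $|\nabla F|\ge c_2/\sqrt3$.

Otherwise $a_j\ge\frac32$ and $b_j\ge\frac54$ for all $j\ge1$. Then $\zeta_j=0$ and $\xi_j=a_j-2$. By \eqref{eq:B1} and \eqref{eq:B2},
\[
F(y)=\sum_{j=1}^N\Big(q(y^j)+\tfrac12\xi_j^2\Big)\le\Big(\frac18+\frac32\Big)|\nabla F|^2\le2|\nabla F|^2 .
\]
The lemma follows with $c_1=\min\{1,c_2/\sqrt3\}$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AB} H.~Attouch, J.~Bolte, On the convergence of the proximal algorithm for nonsmooth functions involving analytic features, \emph{Math. Program.} 116 (2009), 5--16.

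\bibitem{BBJ} P.~B\'egout, J.~Bolte, M.~A.~Jendoubi, On damped second-order gradient systems, \emph{J. Differential Equations} 259 (2015), 3115--3143.

\bibitem{CDHS17} Y.~Carmon, J.~C.~Duchi, O.~Hinder, A.~Sidford, ``Convex until proven guilty'': dimension-free acceleration of gradient descent on non-convex functions, \emph{Proc. ICML}, 2017.

\bibitem{CDHS1} Y.~Carmon, J.~C.~Duchi, O.~Hinder, A.~Sidford, Lower bounds for finding stationary points I, \emph{Math. Program.} 184 (2020), 71--120.

\bibitem{CDHS2} Y.~Carmon, J.~C.~Duchi, O.~Hinder, A.~Sidford, Lower bounds for finding stationary points II: first-order methods, \emph{Math. Program.} 185 (2021), 315--355.

\bibitem{FY} Z.~Feng, H.~Yuan, Optimal local linear convergence of Nesterov's accelerated gradient method for $C^2$ functions under the Polyak--\L ojasiewicz inequality, arXiv:2603.21516.

\bibitem{FW} Q.~Fu, A.~Wibisono, Hamiltonian descent algorithms for optimization: accelerated rates via randomized integration time, arXiv:2505.12553.

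\bibitem{H} J.~Hermant, Acceleration for Polyak--\L ojasiewicz functions with a gradient aiming condition, arXiv:2602.10022.

\bibitem{JNJ} C.~Jin, P.~Netrapalli, M.~I.~Jordan, Accelerated gradient descent escapes saddle points faster than gradient descent, \emph{Proc. COLT}, 2018.

\bibitem{KW} S.~Kassing, S.~Weissmann, Polyak's heavy ball method achieves accelerated local rate of convergence under Polyak--\L ojasiewicz inequality, arXiv preprint, 2024.

\bibitem{LL} H.~Li, Z.~Lin, Restarted nonconvex accelerated gradient descent: no more polylogarithmic factor in the $O(\epsilon^{-7/4})$ complexity, \emph{J. Mach. Learn. Res.} 24(157) (2023), 1--37.

\bibitem{MT1} N.~Marumo, A.~Takeda, Parameter-free accelerated gradient descent for nonconvex minimization, arXiv:2212.06410.

\bibitem{MT2} N.~Marumo, A.~Takeda, Universal heavy-ball method for nonconvex optimization under H\"older continuous Hessians, \emph{Math. Program.} 212 (2025), 147--175.

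\bibitem{N18} Y.~Nesterov, \emph{Lectures on Convex Optimization}, Springer, 2018.

\bibitem{OMT} K.~Okamura, N.~Marumo, A.~Takeda, Heavy-ball differential equation achieves $O(\varepsilon^{-7/4})$ convergence for nonconvex functions, arXiv:2406.06100.

\bibitem{O} A.~Orvieto, Heavy-ball acceleration beyond quadratics via Verlet energies, arXiv:2612.10227.

\bibitem{SCF} A.~Scagliotti, P.~Colli Franzone, A piecewise conservative method for unconstrained convex optimization, arXiv:2009.11233.

\bibitem{SBC} W.~Su, S.~Boyd, E.~J.~Cand\`es, A differential equation for modeling Nesterov's accelerated gradient method: theory and insights, \emph{J. Mach. Learn. Res.} 17(153) (2016), 1--43.

\bibitem{TPL} A.~R.~Teel, J.~I.~Poveda, J.~Le, First-order optimization algorithms with resets and Hamiltonian flows, \emph{Proc. IEEE CDC}, 2019.

\bibitem{US} K.~Ushiyama, S.~Sato, A restart-free accelerated algorithm for nonconvex minimization: continuous- and discrete-time analysis, arXiv:2606.30050.

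\bibitem{WSF} X.~Wang, V.~Srinivasan, Q.~Fu, S.~Mitra, A.~Wilson, A.~Wibisono, Accelerated convex optimization via Hamiltonian dynamics with deterministic integration time, arXiv:2606.17260.

\bibitem{YFL} P.~Yue, C.~Fang, Z.~Lin, On the lower bound of minimizing Polyak--\L ojasiewicz functions, \emph{Proc. COLT}, 2023.

\bibitem{Z} D.~Zhou, Sharp first-order lower bounds for higher-order smooth nonconvex optimization, arXiv preprint, 2026.

\end{thebibliography}

\end{document}
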